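# Reliable Computation with Rectified Wire Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Rectified wire networks have positive weights and a biased rectifier on every edge. They can simulate any Boolean circuit, but their node values are convex in the inputs, so they cannot restore a weakened signal. A gate-by-gate simulation of a depth-$D$ circuit can fail when the biases are off by about one part in $2^D$. We ask how accurately such a network really has to be built. We show that every circuit on $N$ inputs, whatever its depth, has a network that tolerates relative errors of $(1-\delta)/(2N-1)$ in all its biases. The constant is sharp, even for networks of unlimited size. For a circuit of size $s$ the network has size $s^{O(1)}(D/\delta)^{O(\log s/\log\log s)}$, which for fixed $\delta$ is polynomial at polylogarithmic depth and always quasi-polynomial. With polynomial overhead it survives independent, zero-mean errors of 10% in every parameter. Systematic errors in the weights behave differently: a layered network of width $S$ that tolerates weight errors $\gamma$ can be cut off after $\lceil(\ln S)/2\gamma\rceil$ layers. Together these results tie the weight tolerance of a function to its parallel time.

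---

Digital hardware works because its gates restore their signals. An inverter that receives 0.9 in place of 1 still returns a clean 0, and a majority gate outvotes a faulty input. The classical theory of reliable computation is built on such restoring organs (von Neumann, 1956).

The rectified wire networks of Elser, Schmidt and Yedidia (2019) have none. Their node values are convex functions of the biases, which is what makes conservative learning tractable. The values are also convex in the inputs and vanish at zero, so a signal that has lost 1% of its strength is at least 1% weak in every later layer. Elser et al. show that the networks can nevertheless represent any Boolean circuit, and caution that the required biases are exceptional points of parameter space. We ask whether they have to be. *How much error in its parameters can a rectified wire network tolerate, and does the answer deteriorate with the depth of the computation?*

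Their paper offers two extremes. Its gate-by-gate networks have linear size but, as we show below, can be exponentially fragile. Its complete Boolean networks can be given biases that tolerate any relative error below $1/(2N-1)$, but they have $2^N$ hidden nodes. We obtain essentially the second tolerance at quasi-polynomial size. Since errors cannot be removed, the strategy is to keep them from growing.

The algebra we use comes from interactive proofs. It consists of the sum-check protocol (Lund et al., 1992), applied layer by layer with a reduction of two claims to one (Goldwasser et al., 2015). The closest antecedent is the work of Fortnow and Lund (1993), whose public-coin verifiers use logarithmic space for NC and $o(\log^2 n)$ space for P. Our size bound has the same origin as their space bound. A protocol does not directly give a network, because the prover takes a maximum over messages, and ReLU networks with positive weights cannot compute maxima (Mikulincer and Reichman, 2022; Bakaev et al., 2025). We replace the maximum by a rectified sum. This works because every false message scores poorly, a property close to the unambiguity of Reingold et al. (2016).

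Computing on polynomial codes is also established in fault tolerance (Spielman, 1996; Anshu et al., 2026), but there the gates restore their signals. Among convex models, Hrubeš (2020) showed that circuits give small linear programs with some positive margin. We know of no earlier tolerance bounds for circuit simulation by rectified wire networks, or by the related input convex networks (Amos et al., 2017).

Our results are as follows.

- Every gate-by-gate simulation, whatever gadgets it uses, doubles the error at each XOR gate (Proposition 1.3).
- With no limit on size, the threshold for bias errors is exactly $1/(2K-1)$, where $K\le N$ is the fractional block sensitivity of the function (Theorem 3.2).
- Every circuit has a network of quasi-polynomial size that tolerates bias errors $(1-\delta)/(2N-1)$ (Theorem 5.1 and Corollary 5.2). The size is polynomial for functions in NC.
- Independent zero-mean errors of 10%, in all weights and biases, can be tolerated at any depth (Theorem 6.1).
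- Tolerance to systematic weight errors limits the useful depth of a layered network (Theorem 7.1). Our construction meets this limit up to polylogarithmic factors (Corollary 7.2).

## 1. Tolerance and restoration

A rectified wire network is a directed acyclic graph in which every node other than an input takes the value
$$x_j=w_j\sum_{i\to j}\max(0,\,x_i-b_{i\to j}),\qquad w_j>0 .$$
We take the biases to be non-negative, as they are in any network trained monotonically from zero. We do not insist that every input be connected to every output, since paths with very large biases can always be added. A network is *layered* if its wires only join consecutive layers.

A string $z\in\{0,1\}^N$ is presented in doubled form $d(z)$: input node $(i,\sigma)$ has value 1 if $z_i=\sigma$ and 0 otherwise. There are two output nodes, and the class is indicated by a zero. The network *computes* $f$ if
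$$x_{f(z)}=0<x_{1-f(z)}\qquad\text{for every input } d(z).$$
Throughout, $N\ge2$ and $f$ is not constant.

Induction over the nodes gives the following properties. Each node value $x(b,d)$ is convex and non-decreasing in $d\ge 0$, non-decreasing in the weights, and non-increasing in the biases. It also satisfies $x(\lambda b,\lambda d)=\lambda x(b,d)$ for $\lambda>0$. Since $x(b,0)=0$, convexity gives $x(b,\lambda d)\le\lambda x(b,d)$ for $\lambda\le1$. This is the absence of restoration.

**Definition 1.1.** A network for $f$ *tolerates bias errors* $\eta\in(0,1)$ if it still computes $f$ whenever each bias is multiplied by its own arbitrary factor in $[1-\eta,1+\eta]$. Tolerance of *weight errors* $\gamma\in(0,1)$ is defined in the same way.

**Lemma 1.2.** A network tolerates bias errors $\eta$ if and only if, for all $z$,
$$x_{f(z)}\Big(b,\frac{d(z)}{1-\eta}\Big)=0\qquad\text{and}\qquad x_{1-f(z)}\Big(b,\frac{d(z)}{1+\eta}\Big)>0 .$$

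*Proof.* By monotonicity, the worst biases are $(1-\eta)b$ for the first output and $(1+\eta)b$ for the second. Now use homogeneity. ∎

A *gadget* for a two-input gate is any network that maps the doubled inputs of the gate to its doubled output. A *gate-by-gate simulation* replaces each gate of a circuit by a gadget.

**Proposition 1.3.** Consider a circuit with $D\ge2$ layers of XOR gates, each fed by two signals from the layer below. No gate-by-gate simulation of it tolerates bias errors $1/(2^D-1)$.

*Proof.* Give a gadget the input $\lambda\, d(a,a')$ with $\lambda\le1$. The output node that should be 0 stays 0, by monotonicity. Let $g(\lambda)$ be the value of the other output node, so $g(1)=1$.

That node vanishes on $d(1-a,a')$ and on $d(a,1-a')$, hence on their average. The average is at least $\frac12d(a,a')$, so $g(\frac12)=0$. Convexity and monotonicity give $g(\lambda)\le\max(0,2\lambda-1)$.

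On input $\lambda d(z)$, both outputs of the simulation are therefore at most $\max(0,1-2^D(1-\lambda))$. This is zero for $\lambda=1/(1+\eta)$ with $\eta=1/(2^D-1)$, and Lemma 1.2 applies. ∎

## 2. Notation

Inequalities between vectors hold componentwise. The size of a network is its number of wires, $|E|$. Circuits have arbitrary two-input gates, depth $D\ge1$, and size $s$, counting both inputs and gates. We write $k$ for the least integer with $k^k>s$. Then
$$k\ge2,\qquad k=O(\log s/\log\log s),\qquad k^k\le 3k(k-1)^{k-1}\le 3ks .$$
The symbol $\mathbb F$ denotes a field with $q\ge4k$ elements, and $\alpha=2k/q\le\frac12$.

## 3. The best possible tolerance

We first ignore size. For a string $y$, let $K(y)$ be the maximum of $\sum_z\omega_z$ over weights $\omega_z\ge0$ on the strings with $f(z)\ne f(y)$, subject to
$$\sum_{z:\,z_i\ne y_i}\omega_z\le1\qquad\text{for each } i .$$
The number $K=\max_yK(y)$ is the *fractional block sensitivity* of $f$ (Aaronson, 2008; Tal, 2013). It satisfies $1\le K\le N$. It equals $N$ if at some input every bit is sensitive, as for parity.

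**Lemma 3.1.** Let $K(y)=K$. Let $Z\subseteq\mathbb R_{\ge0}^{2N}$ be convex and closed under decreasing coordinates. Suppose $Z$ contains $\mu\, d(z)$ for all $z$ with $f(z)\neq f(y)$, and does not contain $\mu' d(y)$, where $\mu'/\mu=(1-\eta)/(1+\eta)$. Then $\eta<1/(2K-1)$.

*Proof.* The optimal weights $\omega_z/K$ form a probability distribution under which each bit differs from that of $y$ with probability at most $1/K$. The mean of $d(z)$ is thus at least $(1-1/K)\,d(y)$, so $Z$ contains $\mu(1-1/K)\,d(y)$. Hence $(1-\eta)/(1+\eta)>1-1/K$, which is the claim. ∎

**Theorem 3.2.** Some network computes $f$ and tolerates bias errors $\eta$ if and only if $\eta<1/(2K-1)$.

*Proof.* For necessity, apply Lemmas 1.2 and 3.1 to $Z=\{d:x_{1-f(y)}(b,d)=0\}$.

For sufficiency, linear programming duality gives for each $y$ numbers $c_i\ge0$ with sum $K(y)$ such that $\sum_{i:z_i\ne y_i}c_i\ge1$ whenever $f(z)\ne f(y)$. Two layers with zero biases compute
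$$u_y=\sum_ic_i\,d_{i,y_i}.$$
This node has value $K(y)$ at $y$, and at most $K(y)-1$ on the other class. Join it to output $1-f(y)$ by a wire with bias $(K(y)-1)/(1-\eta)$.

Under any allowed error this wire is inactive on the other class. It is active at $y$, because $(K(y)-1)(1+\eta)<K(y)(1-\eta)$. So at every input the correct output is zero and the other is positive. ∎

This network has exponentially many nodes. The next two sections reach the same tolerance, for $K=N$, far more economically.

## 4. Registers

We use one-hot encoding for all intermediate results.

**Definition 4.1.** A *register* for a function $\varphi:\{0,1\}^N\to\Sigma$ is a family of nodes $(x_\sigma)_{\sigma\in\Sigma}$ in one layer such that, on input $d(z)$, $x_{\varphi(z)}=1$ and all the others are 0.

In the constructions below, a node that would have no incoming wires is omitted and read as zero.

To follow errors, we *weaken* a network by $\theta\in[0,1)$. This means raising each bias by at most $\theta$ and multiplying each weight by a factor in $[1-\theta,1]$. Fix a string $z$, a weakened network, and an arbitrary input $d\ge0$. A register has *deficit at most* $e\ge0$ if $x_{\varphi(z)}\ge1-e$. We repeatedly use
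$$(1-\theta)\max(0,t)\ge t-\theta T\qquad\text{for } t\le T,\ T\ge0. \tag{1}$$

The first operation is an ordinary table lookup. It adds deficits.

**Lemma 4.2 (merging).** Given registers for $\varphi$ and $\varphi'$ in one layer, and any map $h$, two more layers give a register for $h(\varphi,\varphi')$. Deficits $e$ and $e'$ become at most $e+e'+6\theta$. A single register can be carried through two layers, and its deficit becomes at most $e+4\theta$.

*Proof.* Put
$$u_{\sigma\sigma'}=x_\sigma+x'_{\sigma'},\qquad x''_\tau=\sum_{h(\sigma,\sigma')=\tau}\max(0,\,u_{\sigma\sigma'}-1).$$
On input $d(z)$ the correct $u$ equals 2 and all others are at most 1, so $x''$ is a register.

After weakening, (1) shows that the correct $u$ is at least $2-e-e'-4\theta$, and that the correct $x''$ is at least $1-e-e'-6\theta$. Carrying uses zero biases and unit weights, and costs $2\theta$ per layer. ∎

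The second operation averages deficits. Let $\mathcal P$ be the set of maps from $\mathbb F$ to $\mathbb F$, or from $\mathbb F$ to $\mathbb F^2$, whose components are polynomials of degree less than $2k$. In either case $|\mathcal P|\le q^{4k}$, and distinct members agree at fewer than $2k=\alpha q$ points.

**Lemma 4.3 (decoding).** Let $P_z\in\mathcal P$ depend on $z$, and suppose one layer contains a register $x^t$ for $P_z(t)$ for every $t\in\mathbb F$. For any map $h$ on $\mathcal P$, two more layers with at most $(q+1)q^{4k}$ wires give a register for $h(P_z)$. If all the $x^t$ have deficit at most $e$, the new register has deficit at most
$$\frac{e+4\theta}{1-\alpha}.$$

*Proof.* For $P\in\mathcal P$ put
$$u_P=\frac1q\sum_{t\in\mathbb F}x^t_{P(t)},\qquad x_\tau=\frac1{1-\alpha}\sum_{h(P)=\tau}\max(0,\,u_P-\alpha).$$
On input $d(z)$, $u_P$ is the fraction of points at which $P$ agrees with $P_z$. This is 1 for $P=P_z$ and less than $\alpha$ otherwise, so $x$ is a register.

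After weakening, (1) gives $u_{P_z}\ge1-e-2\theta$, and then
$$x_{h(P_z)}\ge1-\frac{e+3\theta}{1-\alpha}-\theta .\qquad∎$$

Both operations can multiply two unknown quantities. Merging does so at the price of doubling the deficit. Decoding pays only the factor $1/(1-\alpha)$, which is as close to 1 as we like. We therefore use merging once, to encode the input, and decoding for all of the computation.

## 5. Circuit simulation

**Theorem 5.1.** Let $f$ have a circuit of size $s$ and depth $D$. Let $q\ge4k$ be a prime power, and put
$$G=(1-\alpha)^{-3kD}\le\exp(12k^2D/q).$$
There is a layered network with at most $Dq^{8k}$ wires and the following properties.

1. On input $d(z)$ all node values lie in $[0,2]$, and $x_{f(z)}=0$, $x_{1-f(z)}=1$.
2. If the network is weakened by $\theta$, then for every $z$ and every input $d\ge0$,
$$x_{1-f(z)}\ \ge\ 1-G\big(\Delta+12\theta(N+kD)\big),\qquad \Delta=\sum_{i=1}^N\max(0,\,1-d_{i,z_i}).$$

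*Proof.* **The state of the circuit.** Choose $H\subset\mathbb F$ with $k$ elements. Since $k^k>s$, we can give every input and gate its own slot in $H^k$ and keep one further slot $o$.

For $0\le\ell\le D$ define $v_\ell:H^k\to\mathbb F$ as follows. It holds 1 in slot $o$, the value of each input or gate of depth at most $\ell$ in its slot, and 0 elsewhere.

Every entry of $v_{\ell+1}$ is a fixed quadratic form in $v_\ell$. An entry that is already known is its own square. A new gate with inputs in slots $a,a'$ is a linear combination of
$$v_\ell(o)^2,\quad v_\ell(o)v_\ell(a),\quad v_\ell(o)v_\ell(a'),\quad v_\ell(a)v_\ell(a').$$

Let $V_\ell:\mathbb F^k\to\mathbb F$ be the polynomial of degree less than $k$ in each variable that extends $v_\ell$. Each value $V_\ell(p)$ is a fixed linear function of $v_\ell$. For $\ell=0,\dots,D$ in turn, we build a layer containing a register for $V_\ell(p)$ for every $p\in\mathbb F^k$.

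**Encoding the input.** The value $V_0(p)$ is an affine function of $z$, and the two input nodes for $z_i$ form a register for $z_i$. Accumulate the affine function along a binary tree with $\lceil\log_2N\rceil$ levels, using Lemma 4.2. The tree has $N-1$ merges and at most one carry per level. It reads each bit once, so its final register has deficit at most
$$\Delta+10\theta N. \tag{2}$$

**Pairing.** Suppose the registers for $V=V_\ell$ are in place. For $0\le j\le k$, $r\in\mathbb F^j$ and $a,a'\in\mathbb F^{k-j}$, define
$$\pi_j(r;a,a')=\big(V(r,a),\,V(r,a')\big)\in\mathbb F^2 .$$
We already have registers for all the $\pi_k(r)=(V(r),V(r))$, after renaming symbols.

Given registers for all the $\pi_j$, fix $r\in\mathbb F^{j-1}$, $a,a'\in\mathbb F^{k-j}$ and $c,c'\in\mathbb F$. The map $P(t)=\pi_j((r,t);a,a')$ belongs to $\mathcal P$, and
$$\pi_{j-1}\big(r;(c,a),(c',a')\big)=\big(P_1(c),\,P_2(c')\big).$$
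So one stage of Lemma 4.3 gives registers for all the $\pi_{j-1}$. After $k$ stages we can obtain a register for any prescribed function of $(V(a),V(a'))$, for any $a,a'\in\mathbb F^k$, by including that function in the last map $h$.

**Summation.** For each $p\in\mathbb F^k$ there are coefficients $A_p$, independent of $z$, with
$$V_{\ell+1}(p)=\sum_{a,a'\in H^k}A_p(a,a')\,V(a)\,V(a').$$
Extend $A_p$ to a polynomial on $\mathbb F^{2k}$ of degree less than $k$ in each variable. Then
$$\Phi_p(a,a')=A_p(a,a')V(a)V(a')$$
has degree less than $2k$ in each of its $2k$ variables. We use the last pairing stage to produce a register for $\Phi_p(a,a')$, for every $p,a,a'\in\mathbb F^k$.

For $0\le j\le2k$ and $r\in\mathbb F^j$, define the partial sums
$$\Sigma_j(p;r)=\sum_{g\in H^{2k-j}}\Phi_p(r,g).$$
We have registers for all the $\Sigma_{2k}$. For $r\in\mathbb F^{j-1}$, the map $P(t)=\Sigma_j(p;(r,t))$ belongs to $\mathcal P$, and
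$$\Sigma_{j-1}(p;r)=\sum_{t\in H}P(t).$$
After $2k$ more stages of Lemma 4.3 we therefore have registers for all the $\Sigma_0(p)=V_{\ell+1}(p)$.

**Output.** At the slot of the output gate, $V_D$ equals $f(z)$. In its register, take the node for symbol 1 as output $x_0$ and the node for symbol 0 as output $x_1$. Delete all other non-input nodes that have no path to these two. Each stage reads only the stage before it, so the network is layered. Property 1 holds by construction.

**Deficit.** There are $3kD$ decoding stages. Starting from (2), Lemma 4.3 gives a final deficit of at most $G(\Delta+10\theta N+12\theta kD)$. This proves property 2. The bound on $G$ follows from $-\ln(1-\alpha)\le2\alpha$.

**Size.** Each decoding stage produces at most $q^{3k}$ registers. Since $q\ge4k\ge8$, these stages use at most
$$3kD(q+1)q^{7k}\le\tfrac{27}{32}Dq^{8k}$$
wires. The $q^k$ input trees use at most $4Nq^2$ wires each, and $N<q^k$, so together they use at most $4q^{3k}$. The total is below $Dq^{8k}$. ∎

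**Corollary 5.2.** For every $0<\delta<1$, $f$ is computed by a layered network of size
$$s^{O(1)}\,(D/\delta)^{O(\log s/\log\log s)}$$
that tolerates bias errors $\eta=(1-\delta)/(2N-1)$. The size is polynomial in $s$ when $D$ and $1/\delta$ are polylogarithmic in $s$.

*Proof.* Take for $q$ a power of two between $48k^2D/\delta$ and $96k^2D/\delta$. Then $G\le e^{\delta/4}\le1+\delta/2$. The size bound follows from $k^k\le3ks$.

Divide the biases $b$ of Theorem 5.1 by $1-\eta$. With errors they then lie between $b$ and $\rho b$, where $\rho=(1+\eta)/(1-\eta)$. The output $x_{f(z)}$ stays zero by monotonicity. By property 2 with $\theta=0$, the other output is at least
$$x_{1-f(z)}(\rho b,d(z))=\rho\,x_{1-f(z)}(b,d(z)/\rho)\ge\rho\Big(1-GN\frac{2\eta}{1+\eta}\Big).$$
This is positive when $\eta<1/(2GN-1)$. That condition holds because $2GN-1\le(2N-1)(1+\delta)$. ∎

By Theorem 3.2, $\delta$ cannot be zero for any function with $K=N$, however large the network. The weights in this construction depend only on the layer. The rescaling of Elser et al. can therefore set them all to 1 without changing the tolerance.

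**Corollary 5.3.** The function $f$ is computed by a layered network of size $s^{O(1)}D^{O(\log s/\log\log s)}$ that simultaneously tolerates additive errors $\gamma$ in all biases and relative errors $\gamma$ in all weights, where
$$\gamma=\frac1{96(N+kD)}.$$
Under such errors all node values stay in $[0,2]$, and the positive output is at least $\frac12$.

*Proof.* Choose $q$ as above with $\delta=\frac12$, so that $G\le2$. Add $\gamma$ to each bias of Theorem 5.1 and multiply each weight by $1-\gamma$. Every allowed error then gives a weakening of the original network by $\theta=2\gamma$. Weakening can only lower node values, and property 2 with $\Delta=0$ gives the bound $\frac12$. ∎

## 6. Random errors

Independent errors can be reduced by von Neumann's method of replicating nodes and averaging. Polynomially many copies give only a polynomial reduction. That is little help against an amplification of $2^D$, but it is enough for our networks.

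In this section every weight and bias is multiplied by its own factor $1+\xi$. The variables $\xi$ are independent, have mean zero, and satisfy $|\xi|\le\frac1{10}$. They are drawn once, when the network is built.

**Theorem 6.1.** For every $0<\varepsilon<1$ there is a layered network of size
$$s^{O(1)}D^{O(\log s/\log\log s)}\log^2(2/\varepsilon)$$
that, with probability at least $1-\varepsilon$ over these errors, computes $f$ correctly on all $2^N$ inputs.

*Proof.* **The network.** Start from Theorem 5.1 with $q$ a power of two between $48k^2D$ and $96k^2D$. Then $\alpha\le\frac1{48}$ and $(1-2\alpha)^{-3kD}\le2$. Make two changes.

- In the second layer of each merge, use bias $\frac75$ and weight $\frac53$.
- In the second layer of each decoding stage, use bias $2\alpha$ and weight $1/(1-2\alpha)$.

All the registers remain registers. Let this network have $|E|$ wires.

Now replace every non-input node by $R$ copies, and every wire by all wires between the corresponding copies. Divide the weights by $R$, except in the first layer, whose wires come from the unreplicated inputs and have zero bias. Two new output nodes sum the copies of the old outputs through wires with zero bias.

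**A good event.** Put $\theta=1/(800(N^2+kD))$. Consider two kinds of averages of $R$ error variables:

- the weight errors on the copies of one node;
- the bias errors on the copies of one wire that enter one copy of its head.

There are at most $2R|E|$ such averages. By Hoeffding's inequality, each exceeds $\theta$ in absolute value with probability at most $2e^{-50R\theta^2}$. For some $R=O(\theta^{-2}\log(|E|/(\theta\varepsilon)))$, none does, with probability at least $1-\varepsilon$. This $R$ gives the stated size. We assume this event, and the rest of the argument holds for every $z$.

**Levels.** Call the value that a copy would have without the error in its own weight its *level*. If all levels of a node are within $e\le1$ of a number $m>0$, the mean of its copies is within
$$m\theta+e(1+\theta)\le e+(m+1)\theta \tag{3}$$
of $m$. Say that a register has *error* at most $e$ if all copies of its wrong nodes are zero and all levels of its correct node are within $e$ of 1. We show by induction that all registers have error at most $\frac1{20}$. Note that $\theta\le\frac1{100}$.

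**Merging.** Let both registers have error at most $e\le\frac1{20}$. By (3), the correct $u$ has levels within $2e+4\theta$ of 2, and every other $u$ has levels at most $1.07$.

The perturbed biases lie in $[1.26,1.54]$. Copies of a wrong $u$ are at most $1.1\times1.07<1.26$, so their wires are inactive. Copies of the correct $u$ are at least $0.9\times1.86>1.54$, so all their wires are active. Using (3) again, the new error is at most
$$\tfrac53\big(2e+7\theta+\tfrac75\theta\big)\le4e+15\theta .$$
A carry gives error at most $e+4\theta$. After $\lceil\log_2N\rceil$ levels the error is therefore at most $20\theta N^2$.

**Decoding.** Let the incoming errors be at most $e\le\frac1{20}$. The perturbed biases lie in $[1.8\alpha,2.2\alpha]$. Copies of a wrong $u_P$ are at most $1.1\times1.07\alpha<1.8\alpha$, and copies of the correct one are at least $0.9\times0.93>2.2\alpha$.

The mean of the correct copies is within $e+4\theta$ of 1, so the new error is at most $(e+5\theta)/(1-2\alpha)$. After all $3kD$ stages the error is at most
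$$2(20\theta N^2+15\theta kD)\le\tfrac1{20}.$$
This completes the induction. One output is exactly zero and the other is positive. ∎

## 7. Weight errors and depth

The depth $D$ is absent from the tolerances in Corollary 5.2 and Theorem 6.1, but appears in Corollary 5.3. This is unavoidable. A systematic weight error compounds from layer to layer. Once the uncertainty in a signal exceeds the width of the network, the remaining layers can do no more than compare single nodes with thresholds.

**Theorem 7.1.** Suppose a layered network, with at most $S\ge2$ nodes in each hidden layer, computes $f$ and tolerates weight errors $\gamma$. Let
$$m=\Big\lceil\frac{\ln S}{2\gamma}\Big\rceil .$$
If the network has more than $m$ hidden layers, then $f$ is also computed by its first $m$ hidden layers, with weights multiplied by $1+\gamma$, followed directly by two output nodes.

*Proof.* Let $v^\pm(z)$ be the vector of values in layer $m$ when the weights of layers $1,\dots,m$ are all multiplied by $1\pm\gamma$. For $\lambda\ge1$ and $b\ge0$ we have $\max(0,\lambda x-b)\ge\lambda\max(0,x-b)$. Induction over the layers gives
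$$v^+(z)\ge\Big(\frac{1+\gamma}{1-\gamma}\Big)^m v^-(z)\ge e^{2\gamma m}\,v^-(z)\ge S\,v^-(z). \tag{4}$$

Let $F_c(v)$ be the value of output $c$ when layer $m$ is set to $v$ and the later weights are exact. It is convex and non-decreasing. Tolerance gives
$$F_{f(z)}(v^+(z))=0,\qquad F_{1-f(z)}(v^-(z))>0 .$$

In the truncated network, join node $i$ of layer $m$ to output $c$ with bias
$$t_{ic}=\max\{v_i^+(z):f(z)=c\}.$$
Output $c$ is then zero on class $c$.

Suppose it is also zero at some $y$ with $f(y)\ne c$, so that $v_i^+(y)\le t_{ic}$ for all $i$. Let $\mathbf e_i$ be the unit vectors. By (4), the vector $Sv_i^-(y)\,\mathbf e_i$ is at most $v^+(z)$ for the string $z$ that attains $t_{ic}$. So $F_c$ vanishes on each of these vectors. There are at most $S$ of them, so their average is at least $v^-(y)$. Hence $F_c(v^-(y))=0$, a contradiction. ∎

**Corollary 7.2.** Suppose a layered network with at least one hidden layer computes $f$ and tolerates weight errors $\gamma$. Then $\gamma<1/(2K-1)$. If its parameters and $\gamma$ are ratios of $B$-bit integers, then $f$ has a circuit of size $(|E|B)^{O(1)}$ and depth
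$$O\big(\gamma^{-1}\log|E|\,\log(|E|B)\big).$$

*Proof.* For an input value $d_i\in\{0,1\}$ we have $\max(0,d_i-b)=d_i\max(0,1-b)$. The first layer therefore equals $Ad(z)$ for a fixed non-negative matrix $A$. Choose $y$ with $K(y)=K$, and let $Z$ be the set of $d\ge0$ for which output $1-f(y)$ vanishes when the first layer is set to $Ad$. Scaling the weights of that layer by $1\pm\gamma$ shows that Lemma 3.1 applies with $\mu=1+\gamma$ and $\mu'=1-\gamma$.

For the circuit, Theorem 7.1 leaves $O(\gamma^{-1}\log|E|)$ layers to evaluate, and at most $|E|$. Let $Q$ be the product of all the denominators. Values in layer $\ell$ are integer multiples of $Q^{-\ell-1}$ and have $(|E|B)^{O(1)}$ bits. The biases $t_{ic}$ are such values. Each layer needs subtractions, comparisons, iterated additions and multiplications by constants, all of which have circuits of polynomial size and logarithmic depth. ∎

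Corollaries 5.3 and 7.2 match up to polylogarithmic factors. Consider a family of functions with $K=\Omega(N)$, and let $1\le T(N)\le2^{\operatorname{polylog}N}$. The following are equivalent.

- The family has layered networks of quasi-polynomial size and bit length that tolerate weight errors $1/(T\operatorname{polylog}N)$.
- $N\le T\operatorname{polylog}N$, and the family has circuits of quasi-polynomial size and depth $T\operatorname{polylog}N$.

## 8. Discussion

The bias settings that realize deep circuits need not be delicate. They can fill a box whose relative width depends only on the number of inputs. Convexity prevents a network from correcting its errors, but allows it to hold them nearly constant through any number of logical steps. What limits depth is systematic error in the static weights.

These results concern representation. We do not claim that conservative learning finds the biases constructed here.

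The main gap is size. For circuits of polynomial depth our networks are quasi-polynomial, and we do not know whether polynomial size is possible. The log-space verifiers of Goldwasser et al. (2015) do not settle this. Their messages are polynomials of degree at least the circuit depth, and Lemma 4.3 needs a node for every possible message. Theorem 5.1 does give polynomial size at any depth if $q$ is polylogarithmic, but the tolerance threshold it guarantees is then only $1/(2GN-1)$, with $G\le\exp(12k^2D/q)$.

Two further questions remain. When $K$ is much smaller than $N$, we do not know if the optimal tolerance of Theorem 3.2 can be reached efficiently. We have also proved Theorem 7.1 only for layered networks, and wires that skip layers would require another argument.
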